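# The Bayes Risk of Finding the Source of a Long-Range Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random cascade spreads on $\mathbb Z^d$, making jumps of displacement $z$ at a rate of order $|z|^{-d-\alpha}$. Its source is uniform in a cube of $n$ vertices, and every vertex is observed through noise. An observer chooses when to stop and estimate the source, and pays the squared error plus the number of affected vertices. We find the phase diagram of the optimal expected cost. It has order $n^{(2-\alpha)/d}$ for $\alpha<2$, and lies between orders $\log n$ and $\log^2 n$ at $\alpha=2$. For $\alpha>2$ it is $(\log n)^{\beta+o(1)}$, where $\beta$ equals $1$, $d/\alpha$ or $d/(d+1)$ according as $\alpha\le d$, $d<\alpha<d+1$ or $\alpha\ge d+1$. For $\alpha>d+1$, and for nearest-neighbor spread, we obtain the leading constant. For $\max(2,d)<\alpha<d+1$ we also find the order of the error that remains, however long one waits, when signals are weak or monitoring starts late.

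## 1. Introduction

Epidemics and invasions rarely advance as a single front. Most transmissions are local, but a few travel far and start new outbreaks, and the distances involved are often heavy-tailed [4, 5]. An observer with noisy measurements must notice an outbreak among many healthy locations, and then decide whether it is the original one or a satellite. Waiting helps with both tasks but lets the cascade grow. Sridhar and Poor [1] turned this tension into a Bayesian stopping problem, which they analyzed for a cascade that advances deterministically along the edges of a lattice.

We study the same problem for random cascades with power-law jumps. For every tail exponent, we determine to first order how much the cascade must have spread before a given accuracy is possible (Theorem 1). We show that the best achievable error has the same tail as a single jump (Theorem 2). Together these give our main result, the phase diagram of the Bayes risk (Theorem 3). In particular, a polylogarithmic risk is possible exactly when $\alpha\ge2$. Finally, for $\max(2,d)<\alpha<d+1$, an observer who starts late must make an error comparable to the radius of the cascade at that moment (Theorem 4).

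### 1.1 A model of long-range cascades with noisy observations

Let $d\ge1$, write $|x|$ for the sup norm, and set $\mathcal N_x(R):=\{u\in\mathbb Z^d:|u-x|\le R\}$. Fix $\alpha>0$ and a symmetric kernel $\lambda$ such that, for positive constants $c_1,c_2$,

$$c_1|z|^{-d-\alpha}\le\lambda(z)\le c_2|z|^{-d-\alpha},\qquad z\in\mathbb Z^d\setminus\{0\}.\tag{1}$$

Put $\Lambda:=\sum_z\lambda(z)$. For each ordered pair $(u,w)$, draw *arrows* from $u$ to $w$ at the times of an independent Poisson process of rate $\lambda(w-u)$. A *path* is a sequence of consecutive arrows with increasing times. The affected set $\mathcal C(t)$ consists of the source $v_0$ and the vertices reached from it by a path before or at time $t$. This is the susceptible-infected (SI) process.

Let $\tau_u$ be the time at which $u$ becomes affected, and define

$$r(t):=\max_{u\in\mathcal C(t)}|u-v_0|,\qquad g(t):=\mathbb E|\mathcal C(t)|,\qquad h(t):=\int_0^t|\mathcal C(s)|\,ds,\qquad H:=h^{-1}.$$

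The size $|\mathcal C(t)|$ is dominated by a Yule process of rate $\Lambda$, so it has all moments. We call $h$ the *exposure*. It is a random counterpart of the neighborhood growth function of [1]. When time is measured by $h$, the arrows leaving affected vertices form a Poisson process of rate $\Lambda$, with independent displacements of law $\lambda/\Lambda$.

At each integer time $t\ge0$, each vertex $u$ emits a signal $y_u(t)$. Given the cascade, the signals are independent, with law $Q_1$ if $u\in\mathcal C(t)$ and $Q_0$ otherwise. The two laws are distinct and mutually absolutely continuous. We write

$$\xi_u(t):=\log\frac{dQ_1}{dQ_0}(y_u(t)),\qquad D:=D(Q_1\|Q_0),\qquad \kappa:=-\log\int\sqrt{dQ_0\,dQ_1},$$

and assume $D<\infty$.

### 1.2 Formulation as a Bayesian stopping problem

The source is uniform on $V_n:=\{1,\dots,L\}^d$, where $n=L^d$. A *procedure* is a finite stopping time $T$ for the signals, together with an estimate $\hat v\in\mathbb R^d$ computed from the signals up to time $T$. Its mean squared error is $\mathrm{MSE}:=\mathbb E\|\hat v-v_0\|_2^2$. Following [1], the Bayes risk is

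$$\mathsf R_n:=\inf_{T,\hat v}\ \mathbb E\big[\|\hat v-v_0\|_2^2+|\mathcal C(T)|\big].$$

We write $\mathbb P_v$ for the law given $v_0=v$, and $\mathbb P_\emptyset$ for the law under which all signals are independent samples from $Q_0$. Positive constants $c,C$ may change from line to line. They never depend on $n$.

### 1.3 Related work

For deterministic lattice cascades, Sridhar and Poor showed that the optimal stopping time has order $(\log n)^{1/(d+1)}$ [1, 2], and they asked about other dynamics. The closest work on random cascades is by Sridhar, Routtenberg and Poor [3], who treat SI processes on graphs of bounded degree. On lattices they bound both the stopping time and the error by $O((\log n)^{1/(d+1)})$ with high probability, and they leave optimal estimation open. For the homogeneous nearest-neighbor lattice, our results give bounded mean squared error and the exact leading term of the risk. Kernels of unbounded range are outside the scope of [1–3].

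A separate literature, begun by Shah and Zaman [12], estimates the source from one exact snapshot. On regular trees of degree at least three, a snapshot yields confidence sets of bounded size [13]. Theorem 4 shows very different behavior for long-range spatial cascades.

The growth regimes of our cascade were found by Hallatschek and Fisher [5] and by Chatterjee and Dey [6], and we claim no novelty for the growth exponents. We need moment bounds with no loss in the exponent, which Appendix A proves by adapting arguments of Trapman [7], Biskup [8] and Berger [9]. Our stopping rule combines a scan over clusters, as in [10], with Shiryaev's mixture over onset times [11].

## 2. Deriving the optimal tradeoff

The first result says how long one must wait for a given accuracy.

**Theorem 1.** *Let $0<\gamma\le\min(\alpha,2)/d$, let $a_n:=(1+\gamma)D^{-1}\log n$, and fix $\epsilon\in(0,1)$.*

*(a) Every sequence of procedures with $\mathrm{MSE}\le n^{2/d-\gamma+o(1)}$ satisfies*
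$$\mathbb P\big(T\ge H((1-\epsilon)a_n)-1\big)\to1.$$

*(b) The scan procedure defined below, which does not use $\lambda$, has $\mathrm{MSE}\le Cn^{2/d-\gamma}$ if $\alpha>2$, and $\mathrm{MSE}\le Cn^{2/d-\gamma}\log^2n$ if $\alpha\le2$. It satisfies $\mathbb E|\mathcal C(T)|\le C\log n$ and*
$$T\le\max\{T_0,\ H((1+\epsilon)a_n)+K\},\tag{2}$$
*where $K$ is a constant and $\mathbb P(T_0>t)\le Ce^{-ct}$.*

Thus an exposure of $D^{-1}\log n$ is spent on finding the outbreak. To first order in the exponent, each further unit divides the mean squared error by $e^{D}$. The next result explains why this improvement ends at $\gamma=\min(\alpha,2)/d$.

**Theorem 2.** *(a) Every estimator, even one that uses the signals from all times, satisfies $\mathbb P(|\hat v-v_0|\ge R)\ge cR^{-\alpha}$ for $1\le R\le L/8$.*

*(b) There is a procedure with $\hat v\in V_n$ and $\mathbb E|\mathcal C(T)|=n^{o(1)}$ such that $\mathbb P_v(\hat v=u)\le C\lambda(u-v)$ for all distinct $u,v\in V_n$.*

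We now define the scan procedure. Let $\nu(z):=c_0|z|^{-d-1}$, normalized so that $\sum_{z\ne0}\nu(z)=1/8$. For a finite tree $\Gamma$ with vertices in $\mathbb Z^d$ and edges of any length, let $\nu(\Gamma)$ be the product of $\nu(u-w)$ over its edges $\{u,w\}$. There are at most $4^k$ rooted plane trees with $k$ edges, so $\sum_{\Gamma\ni x}\nu(\Gamma)\le2$. With $\rho_t:=e^{\kappa t/(d+3)}$, set

$$W_u(t):=\sum_{j=1}^{t+1}\frac{1}{j(j+1)}\exp\Big(\sum_{s=t-j+1}^t\xi_u(s)\Big),\qquad M_x(t):=\sum_{\Gamma:\ x\in\Gamma\subseteq\mathcal N_x(\rho_t)}\nu(\Gamma)\prod_{u\in\Gamma}W_u(t).$$

The onset time of a vertex is estimated by

$$\hat\tau_u(t):=\max\{0\le k\le t:S_u(k)\le0\},\qquad\text{where } S_u(k):=\sum_{0\le s<k}\xi_u(s).$$

The procedure stops at the first $T$ for which some $x\in V_n$ has $M_x(T)\ge n^{1+\gamma}(T+1)^2$. It takes any such $x$ and outputs a minimizer of $\hat\tau_u(T)$ over $u\in V_n\cap\mathcal N_x(2\rho_T)$.

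The analysis rests on two lemmas, proved in the appendices. The first says that growth is subexponential and that a distant vertex is reached essentially through one long jump.

**Lemma 1.** *For all $\epsilon>0$ and $p\ge1$ there is $C$ such that, for all $t\ge0$ and $x\ne0$,*
$$\mathbb E|\mathcal C(t)|^p\le Ce^{\epsilon t},\qquad \mathbb P_0(\tau_x\le t)\le Ce^{\epsilon t}|x|^{-d-\alpha}.$$
*In particular, $\mathbb P(r(t)>R)\le Ce^{\epsilon t}R^{-\alpha}$ for $R\ge1$.*

The second says that not knowing the shape of the cascade costs only a bounded delay. The reason is that a vertex which has been affected for long enough supplies more evidence than it takes to describe its position.

**Lemma 2.** *For each $\epsilon>0$ there are a constant $K$ and an integer random time $T_0$, with $\mathbb P(T_0>t)\le Ce^{-ct}$, such that for all integers $t\ge T_0$,*
$$\log M_{v_0}(t)\ge\frac{D}{1+\epsilon}\,h(t-K)+2\log(t+1).$$

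*Proof of Theorem 2.* (a) The event $\{\mathcal C(1)=\{u,v\}\}$ has the same probability under $\mathbb P_u$ and $\mathbb P_v$, and this probability is at least $e^{-2\Lambda}\lambda(u-v)$. Given this event, the two laws of the signals differ only in the pair $(y_u(0),y_v(0))$, which has law $Q_1\otimes Q_0$ or $Q_0\otimes Q_1$. These laws are not singular.

If $|u-v|\ge2R$, no estimate is at distance less than $R$ from both vertices. The two conditional error probabilities therefore sum to at least a positive constant. The events for different pairs are disjoint, so
$$\mathbb P(|\hat v-v_0|\ge R)\ge\frac cn\sum_{u,v\in V_n:\ 2R\le|u-v|\le4R}\lambda(u-v)\ge cR^{-\alpha}.$$

(b) Define the event
$$F_u(k):=\{S_u(k)>0\}\cup\{S_{v_0}(j)\le0\text{ for some }j\ge k\}.$$
If $\hat\tau_u(t)\le\hat\tau_{v_0}(t)$, then $F_u(k)$ holds for every $k\le t$. When $k\le\lceil\tau_u\rceil$, the first $k$ signals of $u$ have law $Q_0$, while all signals of $v_0$ have law $Q_1$. Chernoff's bound with exponent $1/2$ gives
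$$\mathbb P(F_u(k)\mid\text{cascade})\le Ce^{-\kappa k}\qquad\text{for }k\le\lceil\tau_u\rceil.\tag{3}$$
By Lemma 1 with $\epsilon=\kappa/2$, for $u\ne v$,
$$\mathbb P_v\big(F_u(\lceil\tau_u\rceil)\big)\le C\,\mathbb E_ve^{-\kappa\tau_u}\le C|u-v|^{-d-\alpha}.\tag{4}$$
Take $T:=\lceil\kappa^{-1}(d+\alpha)\log L\rceil$, and let $\hat v$ minimize $\hat\tau_u(T)$ over $V_n$. Using $k=\min(T,\lceil\tau_u\rceil)$, we get
$$\mathbb P_v(\hat v=u)\le C|u-v|^{-d-\alpha}+CL^{-d-\alpha}\le C\lambda(u-v).$$
Finally, $g(T)=n^{o(1)}$ by Lemma 1. $\square$

*Proof of Theorem 1(a).* Since $|\mathcal C(t)|\to\infty$, we have $H(a)/a\to0$ almost surely. Choose integers $t_n=o(\log n)$ with $\mathbb P(H(a_n)\le t_n)\to1$.

We first show that an accurate procedure rarely stops early under $\mathbb P_\emptyset$. Call $v$ *lucky* if $\xi_v(s)\ge0$ for all $s\le t_n$. With probability $e^{-\Lambda t_n}$, no arrow leaves the source by time $t_n$. Hence, for the signals up to time $t_n$, we have $d\mathbb P_v/d\mathbb P_\emptyset\ge e^{-\Lambda t_n}=n^{-o(1)}$ whenever $v$ is lucky.

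Under $\mathbb P_\emptyset$, vertices are lucky independently with probability $n^{-o(1)}$. So, outside an event of probability at most $e^{-\sqrt n}$ for large $n$, each of the slabs $\{v_1\le L/3\}$ and $\{v_1>2L/3\}$ of $V_n$ contains $n^{1-o(1)}$ lucky vertices. Any estimate is at distance at least $L/6$ from one of these slabs. It follows that $\mathrm{MSE}\ge n^{2/d-o(1)}\big(\mathbb P_\emptyset(T\le t_n)-e^{-\sqrt n}\big)$, and thus
$$\mathbb P_\emptyset(T\le t_n)\le n^{-\gamma+o(1)}.\tag{5}$$

Next we use a truncated second moment argument. Let $t^*:=\lfloor H((1-\epsilon)a_n)\rfloor-1$, which is a function of the cascade. The number of signals with law $Q_1$ up to time $t^*$ is at most $h(t^*+1)\le(1-\epsilon)a_n$. Let $Z$ be the product of their likelihood ratios, and put
$$\mathcal G:=\big\{t^*\le t_n,\quad r(t_n)\le n^{\epsilon/(4d)},\quad Z\le n^{(1+\gamma)(1-\epsilon/2)}\big\}.$$
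By Lemma 1 and the strong law of large numbers, $\mathbb P(\mathcal G)\to1$.

For fixed signals, let $X_v$ be the average of $Z\mathbf 1_{\mathcal G}$ over cascades started at $v$. Then $0\le X_v\le n^{(1+\gamma)(1-\epsilon/2)}$ and $\mathbb E_\emptyset X_v\le1$. Also, $X_v$ depends only on the signals in $\mathcal N_v(n^{\epsilon/(4d)})$. The average $\bar X:=n^{-1}\sum_{v\in V_n}X_v$ therefore satisfies
$$\operatorname{Var}_\emptyset\bar X\le Cn^{-1+\epsilon/4+(1+\gamma)(1-\epsilon/2)}\le Cn^{\gamma-\epsilon/4}.$$
Given the cascade, $Z$ is the density with respect to $\mathbb P_\emptyset$ of the signals up to time $t^*$. Hence
$$\mathbb P(T\le t^*,\ \mathcal G)\le\mathbb E_\emptyset[\bar X;\,T\le t_n]\le\mathbb P_\emptyset(T\le t_n)+\sqrt{\mathbb P_\emptyset(T\le t_n)\operatorname{Var}_\emptyset\bar X}.$$
This tends to zero by (5). $\square$

*Proof of Theorem 1(b).* Lemma 2 gives (2), after increasing $K$ by one. By Cauchy–Schwarz and Lemma 1, $|\mathcal C(T_0)|$ and $h(T_0)$ have finite moments of all orders, uniformly in $n$.

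The variable $|\mathcal C(H(a))|-1$ is at most a Poisson variable of mean $\Lambda a$. Restarting at time $H(a)$ and using Minkowski's inequality gives $\mathbb E|\mathcal C(H(a)+K)|^2\le C(1+a)^2$. Since $h(H(a)+K)\le a+K|\mathcal C(H(a)+K)|$, we obtain
$$\mathbb E|\mathcal C(T)|^2+\mathbb E\,h(T)^2\le C\log^2n.\tag{6}$$

Let $x$ be the vertex that triggers the stop. We split the mean squared error into three cases.

*Case 1: $\mathcal N_x(\rho_T)$ contains no affected vertex.* For fixed $(x,t)$, given a cascade with $\mathcal C(t)\cap\mathcal N_x(\rho_t)=\emptyset$, the mean of $M_x(t)$ is at most $2$. Markov's inequality and a union bound show that this case has probability at most $4n^{-\gamma}$. It contributes at most $Cn^{2/d-\gamma}$.

In the remaining cases, $|x-v_0|\le\rho_T+r(T)$ and $|\hat v-v_0|\le3\rho_T+r(T)$.

*Case 2: Case 1 fails and $r(T)\le\rho_T$.* Now $v_0$ is among the vertices searched, so $u=\hat v$ satisfies $F_u(\min(T,\lceil\tau_u\rceil))$, and it lies in $\mathcal N_{v_0}(4\rho_T)$. By (3) and (4), the contribution is at most
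$$C\sum_{0<|z|\le L}|z|^{2-d-\alpha}+C\sum_{t\ge0}\rho_t^{d+2}e^{-\kappa t}.$$
The second sum is finite. The first is $O(1)$, $O(\log n)$ or $O(L^{2-\alpha})$ according as $\alpha>2$, $\alpha=2$ or $\alpha<2$.

*Case 3: Case 1 fails and $r(T)>\rho_T$.* Here $|\hat v-v_0|\le4\min(r(T),L)$. If $\alpha>2$, Lemma 1 with a small $\epsilon'$ bounds the contribution by
$$C\sum_t\mathbb E[r(t)^2;\,r(t)>\rho_t]\le C\sum_te^{\epsilon't}\rho_t^{2-\alpha}<\infty.$$
If $\alpha\le2$, let $Y(t)$ be the sum of $\min(|z|,L)$ over the displacements $z$ of all arrows leaving affected vertices by time $t$. Then $\min(r(t),L)\le Y(t)$. With $m_k:=\sum_z\lambda(z)\min(|z|,L)^k$, the process $Y(t)-m_1h(t)$ is a martingale with predictable variation $m_2h(t)$, in the filtration generated by arrows and signals. By (6),
$$\mathbb E\,Y(T)^2\le2m_2\,\mathbb Eh(T)+2m_1^2\,\mathbb Eh(T)^2\le C(m_2\log n+m_1^2\log^2n).$$
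For $\alpha=2$ we have $m_1\le C$ and $m_2\le C\log n$. For $\alpha<2$ we have $m_1^2\le\Lambda m_2\le CL^{2-\alpha}\le Cn^{2/d-\gamma}$. Adding the three cases proves the claim. $\square$

## 3. Performance analysis: the phase diagram

**Theorem 3.** *For fixed $d,\lambda,Q_0,Q_1$, the following hold as $n\to\infty$.*

| | Range | Bayes risk |
|---|---|---|
| (a) | $0<\alpha<2$ | $\mathsf R_n\asymp n^{(2-\alpha)/d}$ |
| (b) | $\alpha=2$ | $c\log n\le\mathsf R_n\le C\log^2n$ |
| (c) | $2<\alpha\le d$ | $(\log n)^{1-o(1)}\le\mathsf R_n\le C\log n$ |
| (d) | $\max(2,d)<\alpha<d+1$ | $\mathsf R_n\asymp(\log n)^{d/\alpha}$ |
| (e) | $\alpha=d+1>2$ | $\mathsf R_n=(\log n)^{d/(d+1)+o(1)}$ |
| (f) | $\alpha>d+1$ | $\mathsf R_n\sim b^{\frac1{d+1}}\Big(\dfrac{(d+1)(d+2)}{dD}\log n\Big)^{\frac d{d+1}}$ |

*In (f), $b\in(0,\infty)$ is the almost sure limit of $|\mathcal C(t)|/t^d$. Part (f) needs the lower bound in (1) only at the unit coordinate vectors, so it includes the nearest-neighbor SI process. For $\alpha>2$, all the upper bounds are attained by the scan procedure with $\gamma=2/d$, whose mean squared error is bounded.*

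For $\alpha<2$ the risk is dominated by the chance of mistaking a satellite for the source. For $\alpha>2$ it is dominated by the number of vertices affected when the exposure reaches $(1+2/d)D^{-1}\log n$. A cascade that accelerates has more recently affected vertices, each of which has supplied little evidence, so it is larger when it is found.

To make this precise we need two growth estimates. Call $\theta\in(0,1]$ *admissible* if $\theta\ge\min(1,\alpha-d)$.

**Lemma 3.** *If $\theta$ is admissible and $p\ge1$, then $\mathbb E_0\max_{|x|\le R}\tau_x^p\le CR^{\theta p}$ for all $R>0$.*

**Lemma 4.** *Suppose that the upper bound in (1) holds with $\alpha>d$ and $\alpha\ne d+1$. Let $\theta:=\min(1,\alpha-d)$ and $0\le p<\alpha$. Then for all $t\ge1$,*
$$g(t)\le Ct^{d/\theta},\qquad\mathbb E\,r(t)^p\le Ct^{p/\theta},\qquad\sum_x|x|^p\,\mathbb P_0(\tau_x\le t)\le Ct^{(d+p)/\theta}.$$

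We also use the standard representation by first-passage percolation. Give the unordered pairs $\{u,w\}$ independent exponential weights with rates $\lambda(u-w)$, and let $\tau(\cdot,\cdot)$ be the resulting shortest-path metric. Then $(\tau_x)_x$ has the law of $(\tau(v_0,x))_x$.

*Proof of Theorem 3.* Integrating Theorem 2(a) gives $\mathrm{MSE}\ge c\int_1^{L/8}R^{1-\alpha}\,dR$ for every procedure. This proves the lower bounds in (a) and (b). The upper bound in (a) follows from Theorem 2(b), and the one in (b) from Theorem 1(b) with $\gamma=2/d$.

From now on let $\alpha>2$ and $\gamma=2/d$. Theorem 1(b) gives $\mathsf R_n\le C\log n$ and
$$\mathsf R_n\le C+\mathbb E\big|\mathcal C\big(H((1+\epsilon)a_n)+K\big)\big|.\tag{7}$$
In particular, Theorem 1(a) applies to procedures whose cost is at most $\mathsf R_n+1$. Let $T$ be the stopping time of such a procedure.

Fix an admissible $\theta$. For $a\ge1$ put $R:=a^{1/(d+\theta)}$. Since $|\mathcal N_{v_0}(R)|\ge R^d$,
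$$H(a)\le R^\theta+\max_{u\in\mathcal N_{v_0}(R)}\tau_u.\tag{8}$$
By Lemma 3, every moment of $H(a)/R^\theta$ is bounded uniformly in $a$.

*Lower bounds in (c)–(e).* With probability at least $1/2$, we have $|\mathcal C(H(a))|\ge a/H(a)\ge cR^d$. Take $a=a_n/2$. The Markov property and Theorem 1(a) give
$$g(1)\,\mathbb E|\mathcal C(T)|\ge\mathbb E|\mathcal C(T+1)|\ge c(\log n)^{d/(d+\theta)}.$$
Take $\theta$ arbitrarily small in (c), $\theta=\alpha-d$ in (d), and $\theta=1$ in (e).

*Upper bounds in (d) and (e).* First let $\alpha>d$ with $\alpha\ne d+1$, and take $\theta=\min(1,\alpha-d)$. Fix $1<p<p'<\alpha/d$ and put $t_k:=2^kR^\theta$. We have $|\mathcal C(t)|\le(2r(t)+1)^d$. Hölder's inequality, Lemma 4 and (8) give
$$\mathbb E|\mathcal C(H(a)+K)|^p\le\mathbb E|\mathcal C(t_0)|^p+\sum_{k\ge0}\big(\mathbb E|\mathcal C(t_{k+1})|^{p'}\big)^{p/p'}\,\mathbb P(H(a)+K>t_k)^{1-p/p'}\le CR^{dp}.\tag{9}$$
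With (7), this proves (d).

If $\alpha=d+1$, the upper bound in (1) also holds with $d+\theta'$ in place of $\alpha$, for any $\theta'\in(0,1)$. Repeat (9), using (8) with $\theta=1$ and Lemma 4 with $\theta'$. The bound becomes $CR^{dp/\theta'}$, and letting $\theta'\uparrow1$ proves (e).

*Part (f).* We use Björklund's shape theorem [14]: a stationary ergodic random semimetric on $\mathbb Z^d$ whose distances have all moments satisfies $\tau(0,x)=\mu(x)+o(|x|)$ almost surely, for a deterministic seminorm $\mu$. Our metric is a translation-equivariant function of independent weights, and Lemma 3 supplies the moments. Lemma 4 gives $\mathbb E\,r(t)\le Ct$, which forces $\mu(x)\ge c|x|$.

Hence $|\mathcal C(t)|\sim bt^d$ almost surely, where $b$ is the volume of $\{\mu\le1\}$. Integrating, $h(t)\sim bt^{d+1}/(d+1)$. So for every fixed real $s$,
$$|\mathcal C(H(a)+s)|\sim b^{1/(d+1)}\big((d+1)a\big)^{d/(d+1)}\qquad\text{almost surely as }a\to\infty.$$
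With $s=K$, (9) gives uniform integrability, so the same asymptotics hold for the expectation in (7). With $s=-1$, Theorem 1(a) gives the matching lower bound at $a=(1-\epsilon)a_n$. Now let $\epsilon\downarrow0$.

These steps used only the upper bound in (1), the fact that $|\mathcal C(t)|\to\infty$, and Lemma 3 with $\theta=1$. The last two hold whenever $\lambda$ is positive at the unit coordinate vectors. $\square$

## 4. Performance analysis with weak or late signals

For $\alpha>2$ the error is bounded in $n$, but the bound depends on what can be seen of the early cascade. Suppose that monitoring begins at an integer time $s_0\ge0$ and never ends. The least possible mean squared error is the expected limiting posterior variance
$$\mathsf V_n:=\mathbb E\,\big\|v_0-\mathbb E[v_0\mid y_u(s):u\in\mathbb Z^d,\ s\ge s_0]\big\|_2^2.$$

**Theorem 4.** *Let $\max(2,d)<\alpha<d+1$, and put $\ell:=\max\{\kappa^{-1/\alpha},\,s_0^{1/(\alpha-d)}\}$. There are constants $c,C$, depending only on $d$ and $\lambda$, such that $c\ell^2\le\mathsf V_n\le C\ell^2$ whenever $C\le\ell\le L$.*

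In this section $\theta:=\alpha-d$. By Lemma 4, any vertex of $\mathcal C(s_0)$ has mean squared distance $O(s_0^{2/\theta})$ from the source. So, for large $s_0$ in this range, all later observations improve on an arbitrary vertex of $\mathcal C(s_0)$ by at most a constant factor. The reason is that finitely many satellites can swallow the original outbreak and erase every trace of it. The next lemma makes this precise.

**Lemma 5.** *Let $d<\alpha<d+1$. There are $\eta,c_*\in(0,1)$ with the following property. If $t=\eta R^\theta\ge1$ and $u,v\in\mathcal N_0(R)$, then the laws of $\mathcal C(t)$ under $\mathbb P_u$ and $\mathbb P_v$ have total variation distance at most $1-c_*$.*

*Proof of Theorem 4.* For the lower bound, take $R:=\delta\ell$ with a small constant $\delta\le1/2$, and let $t:=\eta R^\theta$. Replace all signals observed before time $t$ by independent samples from $Q_0$.

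If $\ell=s_0^{1/\theta}$, this changes nothing. Otherwise $\kappa\ell^\alpha=1$. Since $\|Q_1^{\otimes N}-Q_0^{\otimes N}\|_{\mathrm{TV}}\le\sqrt{2\kappa N}$, the law of the data changes in total variation by at most
$$\sqrt{2\kappa(t+1)g(t)}\le C\delta^{\alpha/2}\le c_*/4.$$
The modified data depend on the source only through $\mathcal C(t)$. By Lemma 5, the original laws of the data under the sources $v$ and $u:=v+\lfloor R\rfloor e_1$ are within total variation distance $1-c_*/2$. Therefore
$$\mathbb E_u\|\hat v-u\|_2^2+\mathbb E_v\|\hat v-v\|_2^2\ge c_*\lfloor R\rfloor^2/4.$$
At least half of the $v\in V_n$ have $u\in V_n$. Averaging gives $\mathsf V_n\ge c\ell^2$.

For the upper bound, partition $\mathbb Z^d$ into cubes of side $\lceil\ell\rceil$, and put $t_k:=2^k\lceil\ell^\theta\rceil\ge s_0$. Say that a cube *passes test $k$* if the sum of $\xi_u(s)$ over its vertices and over $t_k\le s<2t_k$ is positive. This test uses at least $2^k/\kappa$ signals. Given the cascade, a cube untouched at time $2t_k$ passes with probability at most $e^{-2^k}$, and a cube fully affected at time $t_k$ fails with probability at most $e^{-2^k}$.

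Let $k_B$ be the least $k\ge0$ such that the cube $B$ passes all tests from $k$ on. Output any vertex of a cube that minimizes $k_B$ among the cubes meeting $V_n$. Let $k_*$ be the value of $k_B$ for the cube containing $v_0$. By Lemma 3, $\mathbb P(k_*>k)\le C_p2^{-kp}$ for every $p$.

Let $j_B$ be the least $j\ge0$ such that $B$ is touched by time $2t_j$. If the chosen cube has $j_B\le k_*$, the error is at most $r(2t_{k_*})+\ell$. As in (9), Hölder's inequality and Lemma 4 with an exponent in $(2,\alpha)$ bound its second moment by $C\ell^2$.

Otherwise the chosen cube passed test $j_B-1$ while untouched. By the Markov property and Lemma 3, once a cube is touched, each of its vertices is affected within a further time $C\ell^\theta$ with probability at least $1/2$. Hence $\mathbb P_v(j_B\le j)\le2\,\mathbb P_v(\tau_x\le Ct_j)$ for every $x\in B$. By Lemma 4, this case contributes at most
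$$C\sum_{j\ge1}e^{-2^{j-1}}\ell^{-d}\sum_x(|x|+\ell)^2\,\mathbb P_0(\tau_x\le Ct_j)\le C\ell^2\sum_{j\ge1}e^{-2^{j-1}}2^{j(d+2)/\theta}\le C\ell^2.\qquad\square$$

## 5. Conclusion

For SI cascades on $\mathbb Z^d$ with power-law jumps, the Bayes risk has two components. One comes from confusing the source with a satellite and is governed by the tail of a single jump. The other is the size of the cascade when its exposure first suffices for detection. Comparing them gives the phase diagram of Theorem 3.

Several questions remain. Our bounds differ by a factor of $\log n$ at $\alpha=2$, and we have not identified the lower-order factors in parts (c) and (e). Leading constants are known only in part (f). The scan procedure sums over many trees, and we make no claim about its computational cost.

## Appendix A. Useful properties of long-range cascades

Throughout this appendix the source is $0$. Arrows before and after a given time are independent. Summing over the time and endpoints of a long arrow, the probability that $x$ is reached by time $t$ along a path containing an arrow of length at least $\ell$ is at most
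$$\int_0^t\sum_{|w-u|\ge\ell}\mathbb P(\tau_u\le s)\,\lambda(w-u)\,\mathbb P(\tau_{x-w}\le t-s)\,ds\le c_2\ell^{-d-\alpha}\int_0^tg(s)g(t-s)\,ds.\tag{10}$$

*Proof of Lemma 1.* The function $g$ is nondecreasing and submultiplicative, so $\omega:=\lim t^{-1}\log g(t)\in[0,\Lambda]$ exists.

A path from $0$ to $x$ with $k$ arrows contains one of length at least $|x|/k$. The expected number of such paths in $[0,t]$ is therefore at most
$$\frac{t^k}{k!}\,k\Lambda^{k-1}c_2\,(k/|x|)^{d+\alpha}.$$
The sum over $k>m:=\lceil2e\Lambda t\rceil$ is at most $C|x|^{-d-\alpha}$. For paths with at most $m$ arrows, apply (10) with $\ell=|x|/m$. For each $\epsilon>0$ this yields
$$\mathbb P(\tau_x\le t)\le Ce^{(\omega+\epsilon)t}|x|^{-d-\alpha}.$$
For $A\ge1$ we have $\sum_x\min(1,A|x|^{-d-\alpha})\le CA^{d/(d+\alpha)}$. Summing over $x$ thus gives $\omega\le(\omega+\epsilon)d/(d+\alpha)$. Hence $\omega=0$, which proves the bound on $\mathbb P(\tau_x\le t)$. The bound on $r(t)$ follows by a union bound.

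For the moments, note that a cascade started from a finite set is stochastically contained in the union of independent cascades started from its elements. To see this, let each affected vertex use the arrows of the copy that first reached it. So $|\mathcal C(ks)|$ is dominated by generation $k$ of a Galton–Watson process with offspring law $|\mathcal C(s)|$. This law has all moments and mean $g(s)>1$, so the $p$th moment of generation $k$ is at most $Cg(s)^{kp}$. Since $\omega=0$, we can choose $s$ with $g(s)^p\le e^{\epsilon s}$. $\square$

*Proof of Lemma 3.* We use the first-passage representation and first show that
$$\|\tau(0,x)\|_{L^p}\le C|x|^\theta.\tag{11}$$
For $\theta=1$, follow a shortest nearest-neighbor route.

For $\theta<1$, let $\tau^R$ be the metric that uses only edges of length at most $2R$. Set $f(R):=\max_{|x|\le R}\|\tau^R(0,x)\|_{L^p}$, so that $f(R)=0$ for $R<1$. Fix $\delta<1/5$ with $2\delta^\theta<1$, and let $R\ge1$.

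If $|x|\le5\delta R$, then $\|\tau^R(0,x)\|_{L^p}\le f(5\delta R)$. If $5\delta R<|x|\le R$, the edges joining $\mathcal N_0(\delta R)$ to $\mathcal N_x(\delta R)$ have lengths in $(3\delta R,2R]$. Their total rate is at least $cR^{d-\alpha}\ge cR^{-\theta}$. The lightest of them has $L^p$ norm at most $CR^\theta$, and its endpoints are independent of $\tau^{\delta R}$. Hence
$$f(R)\le\max\{f(5\delta R),\ 2f(\delta R)+CR^\theta\}.$$
Induction gives $f(R)\le CR^\theta$, which proves (11).

We pass to the maximum by chaining, and may assume $p>d/\theta$. For $|x|\le R$, let $x_k$ be $x$ rounded toward zero to the grid $2^k\mathbb Z^d$. Then $|x_k-x_{k+1}|\le2^k$, and $x_k=0$ once $2^k>R$. At level $k$ there are at most $C(R/2^k)^d$ possible pairs $(x_k,x_{k+1})$. By (11),
$$\Big\|\max_{|x|\le R}\tau(0,x)\Big\|_{L^p}\le C\sum_{k\ge0:\,2^k\le R}(R/2^k)^{d/p}\,2^{k\theta}\le CR^\theta.\qquad\square$$

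*Proof of Lemma 4.* **Step 1: a recursion.** For $\ell\ge1$, partition $\mathbb Z^d$ into cubes of side $\lceil\ell\rceil$. Call a cube *fast* during a time interval if, within that interval, some path starts in the cube and gets farther than $\ell$ from its starting point. This event depends only on the arrows in that interval that start within distance $\ell$ of the cube. Let $q(\ell,t)$ be its probability for an interval of length $t$. We claim that for integers $k\ge1$ and real $M\ge k+5$,
$$q(M\ell,kt)\le CM^dk\,t\,\ell^{d-\alpha}+(CM^dk)^2\,q(\ell,t)^2.\tag{12}$$

Take a path that makes the large cube fast, stopped when it first gets farther than $M\ell$ from its start. Its arrows start in a region covered by $CM^d$ small cubes. The first term of (12) bounds the probability that an arrow longer than $\ell$ starts in this region during $[0,kt]$.

Suppose that there is no such arrow, and cut the path into $k$ pieces of duration $t$. If two pieces have displacement greater than $\ell$, we obtain two fast cubes in disjoint time intervals. Otherwise one piece has displacement greater than $6\ell$. Its starting point and its first vertex farther than $4\ell$ from that point then lie in two fast cubes that depend on disjoint sets of arrows. In both cases two independent events of probability $q(\ell,t)$ occur, and a union bound gives (12).

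**Step 2: iteration.** Let $\eta>0$ be small, and note that $q(1,\eta)\le\Lambda\eta$.

If $\alpha<d+1$, fix $k$ with $M:=k^{1/\theta}\ge k+5$. Then $q_j:=q(M^j,\eta k^j)$ satisfies $q_{j+1}\le C\eta+Cq_j^2$. For small $\eta$, this gives $q_j\le C'\eta$ for all $j$.

If $\alpha>d+1$, put $k_j:=(j+1)^2$, and define $\ell_0=1$, $t_0=\eta$, $\ell_{j+1}=(k_j+5)\ell_j$ and $t_{j+1}=k_jt_j$. Then $c\eta\le t_j/\ell_j\le\eta$ and $\ell_j\ge(j!)^2$. For $q_j:=q(\ell_j,t_j)$, (12) reads
$$q_{j+1}\le N_j\,\eta\,\ell_j^{d+1-\alpha}+N_j^2q_j^2,$$
where $N_j$ grows polynomially in $j$. For small $\eta$, induction gives $q_j\le C'\eta2^{-j}$. The bound for $q_{j+1}$ also covers $q((k+5)\ell_j,kt_j)$ for all $1\le k\le k_j$.

In both cases we conclude the following. For each $\delta>0$ there are $\eta'>0$ and an unbounded sequence of scales $\ell$, starting at $1$ and with bounded consecutive ratios, along which $q(\ell,\eta'\ell^\theta)\le\delta$.

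**Step 3: paths with short arrows.** Take such a scale $\ell$ and a time $t\le\eta'\ell^\theta$. A path from $0$ that reaches distance $R$ by time $t$, using only arrows of length at most $\ell$, produces a self-avoiding chain of at least $R/(2\ell)-C$ fast cubes. The chain starts at the cube of $0$, and consecutive cubes touch.

There are at most $3^{dm}$ such chains of $m$ cubes. Each contains at least $m/5^d$ cubes that depend on disjoint sets of arrows. For small $\delta$, the probability of such a path is therefore at most $Ce^{-cR/\ell}$. Rounding $\ell$ up to the next scale shows that this bound holds for all $t\ge1$ and all real $\ell\ge C_1r_0$, where $r_0:=t^{1/\theta}$.

**Step 4: conclusion.** The expected number of arrows longer than $\ell$ that leave affected vertices by time $t$ is at most $Ct\,g(t)\ell^{-\alpha}$. For $u\ge1$ and a small $\epsilon>0$, take $R=ur_0$ and $\ell=C_1u^{1-\epsilon}r_0$. Since $t\,r_0^{d-\alpha}\le1$,
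$$\mathbb P(r(t)>ur_0)\le Ce^{-cu^\epsilon}+Cu^{-\alpha(1-\epsilon)}\,g(t)/r_0^d.\tag{13}$$
Suppose $\alpha(1-\epsilon)>d$. Use $g(t)\le\mathbb E(2r(t)+1)^d$ and integrate (13) over $u\ge u_0$ to get
$$g(t)/r_0^d\le C(u_0)+Cu_0^{d-\alpha(1-\epsilon)}\,g(t)/r_0^d.$$
Choosing $u_0$ large gives $g(t)\le Cr_0^d$. Then (13) gives the bound on $\mathbb E\,r(t)^p$.

Finally, for $|x|=ur_0$ with $u\ge1$, Step 3 and (10) give
$$\mathbb P(\tau_x\le t)\le Ce^{-cu^\epsilon}+C\ell^{-d-\alpha}\,t\,g(t)^2\le C u^{-(d+\alpha)(1-\epsilon)}.$$
Summing against $|x|^p$, with $\epsilon$ small enough, proves the last bound. $\square$

## Appendix B. Characterizing the information in the signals

*Proof of Lemma 2.* Define $\delta>0$ by $D-4\delta=D/(1+\epsilon)$. Choose $b_0$ so large that $\psi(z):=(\log(1/\nu(z))-b_0)_+$ satisfies $\sum_z\lambda(z)\psi(z)<\delta$.

Let $Y(a)$ be the sum of $\psi$ over the displacements of the arrows leaving affected vertices up to time $H(a)$. This is a compound Poisson process with mean rate below $\delta$. By (1), its jumps have an exponential moment. The exponential maximal inequality gives
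$$\mathbb P\big(Y(a)>\delta a\text{ for some }a\ge a_0\big)\le e^{-ca_0}.\tag{14}$$

Choose an integer $K\ge b_0/\delta$ such that $\log(j(j+1))\le\delta j$ for all $j\ge K$. For an integer $t>K$, let $\Gamma$ be the tree of first infections on $\mathcal C(t-K)$. A vertex $u\in\Gamma$ has emitted
$$j_u:=t+1-\lceil\tau_u\rceil\ge t-\tau_u\ge K$$
signals with law $Q_1$ by time $t$. Their total number $J:=\sum_{u\in\Gamma}j_u$ satisfies $J\ge h(t-K)+K|\Gamma|$ and $J\ge t+1$.

Each of the following holds outside an event of probability $Ce^{-ct}$.

1. $\Gamma\subseteq\mathcal N_{v_0}(\rho_t)$. This follows from Lemma 1.
2. $-\log\nu(\Gamma)\le b_0|\Gamma|+\delta h(t-K)\le\delta J$. This follows from (14), since $h(t-K)\ge t-K$.
3. The $J$ log-likelihood ratios sum to at least $(D-\delta)J$. Given the cascade, they are i.i.d. with mean $D$ and $\mathbb Ee^{-\xi}=1$, so Chernoff's bound applies.

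When all three hold, keep only the tree $\Gamma$ in $M_{v_0}(t)$ and only the term $j=j_u$ in each $W_u(t)$. This gives $\log M_{v_0}(t)\ge(D-3\delta)J$. For large $t$ we have $\delta J\ge2\log(t+1)$, and the claimed inequality follows. Let $T_0$ be the least integer greater than $K$ from which that inequality always holds. A union bound gives its exponential tail. $\square$

*Proof of Lemma 5.* Let $B:=\mathcal N_0(2R)$ and $\mu:=\tfrac12c_1(4R)^{-d-\alpha}$. By Poisson thinning, split the arrows into independent red and blue families. Red arrows occur at rate $\mu$ for every ordered pair in $B\times B$, including loops, which have no effect. All other arrows are blue, so the blue rates lie between $\lambda/2$ and $\lambda$.

The expected number of red arrows in $[0,t]$ is $\mu|B|^2t\asymp\eta$. Given their times and endpoints, their starting points are independent and uniform in $B$.

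For a small $\delta\in(0,1)$, partition $B$ into $m\le C\delta^{-d}$ boxes, each with diameter at most $\delta R$ and at least $c\delta^d|B|$ vertices. Let $\mathcal E$ be the event that the following hold.

1. There are exactly $m$ red arrows in $[0,t]$. One ends in each box, and all occur during $(t/3,2t/3)$.
2. The blue cascades from $u$ and from $v$ stay in $B$ up to time $t$.
3. The blue cascades from $u$, from $v$, and from the endpoint of each red arrow (started at the time of that arrow) each cover the radius-$\delta R$ neighborhood of their starting vertex within time $t/3$.

By Lemma 4, we can fix $\eta$ so small that item 2 fails with probability at most $1/4$. Given item 1, Lemma 3 for the kernel $\lambda/2$ shows that item 3 fails with probability at most $C_p(m+2)(\delta^\theta/\eta)^p$. With $p>d/\theta$, this is at most $1/4$ once $\delta$ is small. For these fixed $\eta$ and $\delta$, the probability of item 1 is bounded below uniformly in $R$. Hence $\mathbb P(\mathcal E)\ge c$.

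Let $\mathcal S$ be the union at time $t$ of the blue cascades started from the red endpoints. Neither $\mathcal S$ nor $\mathcal E$ depends on the red starting points, and $\mathcal S\supseteq B$ on $\mathcal E$.

Given the blue arrows and the red times and endpoints, on $\mathcal E$ all red arrows start in $\mathcal N_u(\delta R)$ with probability at least $(\delta/5)^{dm}$. In that case the cascade from $u$ uses every red arrow. It then equals the union of $\mathcal S$ and the blue cascade from $u$. The latter lies in $B\subseteq\mathcal S$, so $\mathcal C(t)=\mathcal S$. The same argument applies to $v$.

Both laws of $\mathcal C(t)$ therefore dominate the measure $(\delta/5)^{dm}\,\mathbb P(\mathcal E,\ \mathcal S\in\cdot\,)$, whose mass is bounded below by a positive constant. $\square$
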